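# Optimal-size summaries for empirical tail dependence coefficients of data streams

Claude

*Autonomous unpublished manuscript*

**Summary.** This article determines how many observed values a deterministic comparison-based summary must store in order to approximate, within $\epsilon$, the empirical tail dependence coefficient at level $i/n$ of a stream of length $n$. For all $\epsilon\le 1/200$ and $1\le i\le n/2$ the answer is, up to absolute constants,
$$
\frac{\log(n/i)}{\epsilon}\,\log\left(1+\frac{\epsilon i}{\log(n/i)}\right).
$$
For all levels at once it is $\epsilon^{-1}\log^2(\epsilon n)$, the square root of the bound stated by Gregory and Jana. The summary attaining these sizes needs no advance knowledge of $n$, and approximates the empirical copula in any fixed dimension. Its total memory, including counters and pointers, is optimal up to a factor polylogarithmic in its size.

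## 1 Introduction

A data stream is often too long to be stored, so statistics of it must be computed from a small summary. Tail dependence coefficients, which measure how often two variables are extreme together, are demanding in this respect. They are defined through ranks, which change with every arrival, and they involve only a small part of the data.

Gregory [7] gave a summary of the bivariate empirical copula with uniform error. Gregory and Jana [8] combined it with the biased quantile summaries of [3]. Their main theorem bounds the error in the tail dependence coefficients by $\epsilon(8+9\epsilon)$, whatever the stream length, for a summary whose worst-case size is stated as $O(\epsilon^{-2}\log^4(\epsilon n))$. They give no lower bound, and note that the natural extension of their structure grows exponentially with the dimension.

More is known for one variable. For uniform rank error, the size $O(\epsilon^{-1}\log(\epsilon n))$ of Greenwald and Khanna [6] is optimal among deterministic comparison-based summaries, by a theorem of Cormode and Veselý [4]. For relative error at all ranks, [4] gives the lower bound $\Omega(\epsilon^{-1}\log^2(\epsilon n))$. The best published deterministic upper bound is $O(\epsilon^{-1}\log^3(\epsilon n))$ [14, 5], and randomised summaries are smaller [2, 10, 5]. Multivariate summaries with uniform error have been built from low-discrepancy colourings [13, 1]. These results do not settle the cost of tail dependence. In particular, the $\log^2$ lower bound uses queries at every scale of rank, whereas a tail dependence coefficient is one number at one level.

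This article proves matching upper and lower bounds. At equal accuracy, the size in [8] is reduced to $O(\epsilon^{-1}\log^2(\epsilon n))$, which is below the published deterministic bound for a single marginal. The dimension $d$ enters the size only through a factor $d^2$. For a single level $i$ fixed in advance, the optimal size is found for every $i$ and $n$. It turns out that one level can be as expensive as all levels together. Moreover, once $n\ge i2^{\epsilon i}$, approximation saves only a constant factor over exact computation.

Sec. 2 fixes the notation and the model, and Sec. 3 describes the summary. Its error and space-memory are bounded in Sec. 4 (Theorems 1 and 2). Sec. 5 constructs the streams that give the lower bound (Theorem 3).

## 2 Empirical copulas and tail dependence

Let $x^1,\ldots,x^n\in\mathbb R^d$, $d\ge2$, be the stream, with components $x^t_{(k)}$. Ties are broken by arrival time, so the values of each component may be regarded as distinct. Write $\tilde x^{i}_{(k)}$ for the $i$th smallest value of component $k$. For $\mathbf i=(i_1,\ldots,i_d)\in\{1,\ldots,n\}^d$, the empirical copula is
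$$
\hat C(\mathbf i/n)=\frac1n\,\#\left\{t\le n:\ x^t_{(k)}\le \tilde x^{i_k}_{(k)}\text{ for all }k\right\}.
$$
For $d=2$, the lower and upper tail dependence functions are
$$
\hat\lambda_L(i/n)=\frac{\hat C(i/n,i/n)}{i/n},\qquad
\hat\lambda_U(i/n)=\frac{1-2i/n+\hat C(i/n,i/n)}{1-i/n}.
$$
By inclusion–exclusion, $\hat\lambda_U(1-i/n)$ equals $\hat\lambda_L(i/n)$ computed with the order of both components reversed. It therefore suffices to treat the lower tail.

### 2.1 Copula summaries for streaming data

The model is that of [4]. A *deterministic comparison-based summary* keeps some of the observed values $x^t_{(k)}$, together with an auxiliary memory. When an element arrives, the new and stored values of each component may be compared with one another. Which values are kept, how the auxiliary memory changes, and how queries are answered depend only on the auxiliary memory and the outcomes of comparisons. A discarded value cannot be recovered. The summaries of [6, 7, 8, 14] are of this kind.

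The *size* of a summary is its number of stored values. The lower bound allows unlimited auxiliary memory, while the upper bound accounts for it.

Logarithms are to base 2. For $x,b>0$ and $1\le i\le n/2$, put
$$
f(x,b)=\frac x\epsilon\log\left(1+\frac{\epsilon b}x\right),\qquad \tau=\log(n/i),\qquad K=f(\tau,i). \tag{1}
$$
The function $f$ increases in both arguments, and
$$
\min(b,x/\epsilon)\le f(x,b)\le 2b,\qquad f(cx,b)\le c\,f(x,b)\quad(c\ge1). \tag{2}
$$

## 3 Estimation of tail dependence for data streams

In [7, 8], every tuple of a summary of the first component carries its own summary of the second, so the two sizes multiply. Here each component has its own *marginal summary*, which rounds observed values to stored ones. The dependence is recorded in a *table* that holds only pointers to stored values.

### 3.1 Structure of the copula summary

Let $0<\epsilon<1/2$ and $\eta=\epsilon/(4d+2)$. There are two modes:

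- *single-level*, for a prescribed integer $i$, with $a=b=i$;
- *all-level*, with $a=\lceil 1/(2\epsilon)\rceil$ and $b=\infty$.

As in [2, Sec. 5], the unknown stream length is handled by cutting the stream into epochs. Each epoch has its own marginal summaries and table, which are kept unchanged once it ends. Epoch $u=1,2,\ldots$ uses
$$
N=a2^{2^u},\quad J=2^{u+1},\quad R=\min(b,N),\quad h=\max\{0,\lceil\log(\epsilon R/J)\rceil\},\quad \alpha=N2^{-J}. \tag{3}
$$
It ends after $N$ elements, except that in single-level mode the first epoch with $h=0$ never ends. The values of $\alpha$ sum to at most $a$ over all epochs, and $a\le R$.

A marginal summary is a list of tuples $(v_p,g_p)$ with $v_1<\dots<v_L$. Each element of the epoch is assigned a *position*, which is one of the $v_p$ or $+\infty$. The weight $g_p$ is the number of elements at $v_p$. The assignment itself is not stored. The position of element $t$ in component $k$ is written $y^t_{(k)}$.

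The interval $[v_p,v_{p+1})$ is a *gap*. It has a threshold $w_p=\min(g_p,g_{p+1})$ and an *account* $c_p\ge0$, and it is *active* if $w_p<2^h$. A newly formed gap always has account zero. When a gap is split or loses an endpoint, it ceases to exist and its account is forfeited.

The table has levels $0,\ldots,h$. An entry at level $l$ is an element of the epoch with weight $2^l$, represented by $d$ pointers to its current positions. The pointers are redirected whenever those positions change.

### 3.2 Inserting an element into the copula summary

Each component $x$ of a new element is passed to its marginal summary. If $x$ lies in a gap with $c_p\ge1$, it is *absorbed*: it takes position $v_p$, the weight $g_p$ increases by 1, and $c_p$ decreases by 1. Otherwise a new tuple $(x,1)$ is created.

The list is then *truncated*. While the tuples other than the last have total weight at least $R$, the last tuple is deleted and its elements take position $+\infty$.

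Finally, tuples are combined as in Sec. 3.3, and the element is entered at level 0 of the table.

### 3.3 Combining tuples in the copula summary

Let $\mu=\lceil 88h/\eta\rceil$. In each marginal summary, repeatedly perform the first applicable step below, until neither applies.

1. *Merge.* If an active gap has $c_p\ge w_p$, delete its lighter endpoint (either one in a tie) and move the elements there to the other endpoint.
2. *Payment.* If more than $\mu J$ gaps are active, divide the leftmost $\mu J$ of them, from left to right, into groups $1,\ldots,J$ of $\mu$ gaps each. Add $2^{j-J}$ to every account in group $j$.

This terminates, since merges shorten the list and repeated payments force a merge. Acting on many counters at once when memory is full goes back to Misra and Gries [11]. The geometric rates are a fractional form of the compaction schedule of [2].

The table consists of the relative compactors of [2], with halving done by a low-discrepancy colouring, as in [13, 1]. The following theorem of Nikolov [12, Theorem 1] is used.

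> For $d\ge2$ there is a constant $\beta_d$ such that any $m\ge2$ points of $\mathbb R^d$ can be coloured with two colours so that, in every orthant $\{\mathbf y:\mathbf y\le\mathbf q\}$, the numbers of points of the two colours differ by at most $\beta_d\log^{d-1/2}m$.

Repeated and infinite coordinates are covered by passing to ranks, with ties broken arbitrarily. Let $\kappa$ be the least positive integer such that
$$
\kappa\ge 4h\Delta/\eta,\qquad\text{where }\Delta=\beta_d\log^{d-1/2}\big((J+1)\kappa\big). \tag{4}
$$

A level $l<h$ holds up to $(J+1)\kappa$ entries. When it becomes full for the $t$th time, it is *compacted*. Let $z$ be the largest integer in $[0,J]$ such that $2^z$ divides $t$. Remove the $(z+1)\kappa$ entries with the largest first positions, and colour them as above according to their current positions. Pass the smaller colour class to level $l+1$, one entry at a time, and discard the other class.

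Level $h$ keeps only the $\lceil 3R/2^h\rceil$ entries with the smallest first positions.

### 3.4 Querying the copula summary

Let $i_k\le\min(b,n)$ for all $k$. Let $\tilde r_k(q)$ be the total weight, over all epochs, of the tuples of component $k$ with value at most $q$. Take $q_k$ to be the smallest stored value of that component with $\tilde r_k(q_k)\ge i_k$. It exists because either no truncation has occurred, or some epoch retains weight at least $R=b$. (There are no truncations in all-level mode.)

Let $T(\mathbf q)$ be the total weight of the table entries, over all epochs, whose position vector is at most $\mathbf q=(q_1,\ldots,q_d)$. The approximations are
$$
\tilde C(\mathbf i/n)=\frac{T(\mathbf q)}n,\qquad\text{and, for } d=2,\qquad \tilde\lambda_L(i/n)=\frac{\tilde C(i/n,i/n)}{i/n}.
$$

## 4 Theoretical analysis of the approximation

The next two subsections give bounds for a single epoch. They are combined in Sec. 4.3. All statements refer to moments between arrivals.

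### 4.1 Rounding in a marginal summary

Call $q\in\mathbb R$ *admissible* for a marginal summary if $q\le v_L$ or no truncation has occurred.

**Lemma 1.** *A marginal summary has at most $\mu J+R/2^h+1$ tuples. Let $q$ be admissible, and let $r(q)$ be the number of values of the epoch that are at most $q$. Then at most $\frac\eta2(r(q)+\alpha)$ elements have exactly one of their value and their position at most $q$.*

The proof is in Appendix A.

### 4.2 Counting with the table

**Lemma 2.** *Fix an epoch and $\mathbf q\in\mathbb R^d$. Let $E$ be the set of its elements whose present position vector is at most $\mathbf q$. Let $E_1\supseteq E$ be the set of those whose present first position is at most $q_1$. If $|E_1|\le2R$, then the total weight of the table entries in $E$ differs from $|E|$ by at most $\frac\eta2(|E_1|+\alpha)$.*

*Proof.* Merges and truncations act on positions by non-decreasing maps. Call an entry *low* if it belongs to $E_1$. At every earlier table operation, therefore, the low entries preceded all others in first position. Likewise, $E$ and $E_1$ were cut out by orthants in the positions of that time. So a compaction at level $l$ changes the weighted count of either set by at most $2^l\Delta$. It changes neither count unless it removes a low entry, in which case call it *relevant*.

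Let $W_l$ be $2^l$ times the number of low entries that have entered level $l$, so that $W_0=|E_1|$. We claim that a level $l<h$ has had at most
$$
2^{-l}(W_l+\alpha)/\kappa \tag{5}
$$
relevant compactions. The charging argument is that of [2].

At most $N2^{-l}$ entries enter the level, and every compaction removes at least $\kappa$ of them. Only every $2^J$th compaction has $z=J$, so there are at most $2^{-l}\alpha/\kappa$ such compactions.

Divide the places of the sorted level into sections $0,\ldots,J$ of length $\kappa$, with section 0 holding the largest entries. After a relevant compaction with $z<J$, sections $z+1,\ldots,J$ are filled with low entries. This remains so until the next compaction with a larger parameter. Charge the relevant compaction to the $\kappa$ low entries which that later compaction removes from section $z+1$. If there is no such later compaction, charge it to the present contents of section $z+1$.

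Between two compactions with the same $z<J$ there is one with a larger parameter. Hence no entry is charged twice, and (5) follows.

Level $l$ thus changes either weighted count by at most $(\Delta/\kappa)(W_l+\alpha)$ in total. In particular $W_{l+1}+\alpha\le(1+\Delta/\kappa)(W_l+\alpha)$. By (4), the total change over all $l<h$ is at most
$$
\big((1+\Delta/\kappa)^h-1\big)(|E_1|+\alpha)\le(e^{\eta/4}-1)(|E_1|+\alpha)\le\tfrac\eta2(|E_1|+\alpha).
$$
Finally, $W_h\le|E_1|+\frac\eta2(|E_1|+\alpha)\le3R$, so level $h$ has never discarded a low entry. ∎

### 4.3 Bounding the error of the approximation

**Theorem 1.** *For every stream and at every time $n$, the following hold.*

*(a) In single-level mode, for all $i_1,\ldots,i_d\le\min(i,n)$,*
$$
|\tilde C(\mathbf i/n)-\hat C(\mathbf i/n)|\le\epsilon i/n.
$$

*(b) In all-level mode, for all $\mathbf i\in\{1,\ldots,n\}^d$,*
$$
|\tilde C(\mathbf i/n)-\hat C(\mathbf i/n)|\le\epsilon\max_k i_k/n.
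$$

*In particular, for $d=2$, $|\tilde\lambda_L(i/n)-\hat\lambda_L(i/n)|\le\epsilon$ at the prescribed level in (a), and at every level in (b).*

For $d=2$, a second all-level summary with the orders reversed approximates $\hat\lambda_U$ within $\epsilon$. The pair gives $\hat C(i/n,i/n)$ within $\epsilon\min(i,n-i)/n$. These are the three guarantees of [8, Theorem 1].

*Proof.* Put $i^*=\max(a,i_1,\ldots,i_d)$. Let $Y$ count the elements with $y^t\le\mathbf q$, and let $Z$ count those with $x^t\le\mathbf q$. Then
$$
n|\tilde C(\mathbf i/n)-\hat C(\mathbf i/n)|\le\underbrace{|Z-n\hat C(\mathbf i/n)|}_{\rm A}+\underbrace{|Y-Z|}_{\rm B}+\underbrace{|T(\mathbf q)-Y|}_{\rm C}.
$$

*Term (A).* A marginal summary that has been truncated retains weight at least $b\ge i_k$, so its last value is at least $q_k$. Every $q\le q_k$ is therefore admissible in every epoch. Let $r_k(q)$ count the values of component $k$ in the whole stream that are at most $q$. Summing Lemma 1 over the epochs gives
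$$
|\tilde r_k(q)-r_k(q)|\le\delta_k:=\tfrac\eta2\big(r_k(q_k)+a\big)\qquad(q\le q_k).
$$
At $q=q_k$ we have $\tilde r_k(q)\ge i_k$. Just below $q_k$ we have $\tilde r_k(q)\le i_k-1$ and $r_k(q)=r_k(q_k)-1$. Hence $|r_k(q_k)-i_k|\le\delta_k$. This implies $r_k(q_k)\le3i^*$, and so $\delta_k\le2\eta i^*$. Replacing $q_k$ by $\tilde x^{i_k}_{(k)}$ affects at most $\delta_k$ elements, so (A) is at most $2d\eta i^*$.

*Term (B).* By Lemma 1, at most $\delta_k$ elements have exactly one of $x^t_{(k)}$ and $y^t_{(k)}$ at most $q_k$. So (B) is at most $2d\eta i^*$.

*Term (C).* The sets $E_1$ of all the epochs have total size $\tilde r_1(q_1)\le i^*+2\delta_1\le2i^*$. In single-level mode $i^*=R$, and in all-level mode an epoch has at most $R$ elements. So Lemma 2 applies to every epoch, and (C) is at most $\frac\eta2(2i^*+a)\le2\eta i^*$.

The sum is at most $(4d+2)\eta i^*=\epsilon i^*$. This proves (a), and proves (b) when $\max_k i_k\ge a$. In the remaining case of (b), the integer $n|\tilde C-\hat C|$ is at most $\epsilon a<1$, so it is zero. ∎

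### 4.4 Space-memory

**Theorem 2.** *(a) In single-level mode, at any time $n\ge2i$, the summary has size $O(d^2K)$, with $K$ as in (1). Its auxiliary memory takes*
$$
O_d\left(K\log n+K\log(1+\epsilon i)\log^{d+1/2}(2K)\right)\ \text{bits}. \tag{6}
$$

*(b) In all-level mode, at any time $n\ge4/\epsilon$, the same bounds hold with $K$ replaced by $\epsilon^{-1}\log^2(\epsilon n)$ and $i$ by $n$.*

*Proof.* Let $K_u=f(J,R)$, with the parameters of epoch $u$. By (2) and (3),
$$
Jh/\epsilon\le2K_u,\qquad R/2^h\le\min(R,J/\epsilon)\le K_u .
$$
By Lemma 1, each of the $d$ marginal summaries of the epoch has $O(dK_u)$ tuples. Let $U$ be the current epoch, and write $J_U=2^{U+1}$.

In single-level mode, either $U=1$ or $n>i2^{2^{U-1}}$. Hence $J_U\le4\tau$ and $K_U\le4K$. If $U\ge2$, then epoch $U-1$ had $h\ge1$. This gives $J_U<2\epsilon i$, and so $J_U/\epsilon\le2K_U$ by (2). Therefore
$$
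K_{U-v}\le2^{-v}\left(K_U+vJ_U/\epsilon\right)\le2^{-v}(1+2v)K_U ,
$$
and $\sum_uK_u=O(K)$.

In all-level mode, $K_u=O(4^u/\epsilon)$ and $2^U=O(\log(\epsilon n))$. So $\sum_uK_u=O(\epsilon^{-1}\log^2(\epsilon n))$.

In both modes $J=O(\log n)$. An account is a multiple of $2^{1-J}$ and is at most $2n$, by (8) below. Each weight, account and compaction counter therefore takes $O(\log n)$ bits. By (4), the table of epoch $u$ has
$$
O_d\left(K_u+hK_u\log^{d-1/2}(2K_u)\right)
$$
entries, each of $O_d(\log(2K_u))$ bits. A colouring can be found by exhaustive search in the same space. Since $h\le\log(1+\epsilon i)$ in single-level mode and $h=O(\log(\epsilon n))$ in all-level mode, summing over $u$ gives (6). ∎

Suppose a word holds one observed value or $\log n$ bits. The whole summary then takes $O_d(K\log^{d+1/2}(2K))$ words. It takes $O_d(K)$ words whenever $\log(1+\epsilon i)\log^{d+1/2}(2K)=O(\log n)$.

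## 5 Worst-case streams and a lower bound

**Theorem 3.** *Let $0<\epsilon\le1/200$ and $1\le i\le n/2$. Suppose a deterministic comparison-based summary, which may depend on $\epsilon$, $i$ and $n$, returns $\hat\lambda_L(i/n)$ within $\epsilon$ at the end of every bivariate stream of length $n$. Then on some stream its size reaches at least $K/768$.*

For $n\ge4/\epsilon$ and $i=\lfloor\sqrt{n/\epsilon}\rfloor$, we have $K=\Theta(\epsilon^{-1}\log^2(\epsilon n))$. So both sizes in Theorem 2 are optimal. Repeating a component extends this to every fixed $d$. If $n\ge i2^{\epsilon i}$, then $K\ge i$ by (2), while storing the $i$ smallest values of each component, with their arrival times, gives the exact answer.

Fix such a summary, and let $S$ be its largest size. The stream is built adaptively, which is legitimate because the summary is deterministic. Until the last stage, the second components are $1,2,3,\ldots$. In this section "value" means first component.

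A *cell* is an open interval containing no value observed so far. A value $x$ is *hidden* at an unobserved point $q$ if, at some moment between arrivals since $x$ was observed, the closed interval between $x$ and $q$ contained no stored value. The hidden values are the same at all points of a cell, and a value hidden at $q$ stays hidden there.

### 5.1 Hidden values cause error

**Lemma 3.** *Suppose that after at most $n-i$ elements, some cell has $r$ values to its left and at least $G$ hidden values, where $r+G\le i$. Then $G\le2\epsilon i$.*

*Proof.* Append $G$ elements, called *probes*, with values in the cell. Let $\prec$ be the partial order generated by the inequalities between values that are at some time in memory together, counting the value just arrived. Any reassignment of the values that respects $\prec$ leaves the run of the summary unchanged.

A hidden value $x$ is incomparable with every probe. Otherwise there is a monotone chain from $x$ to a probe, in which consecutive terms were in memory together. Take a moment at which $x$ became hidden, and the first term of the chain that arrived after that moment. The preceding term was stored at that moment and lies in the closed interval between $x$ and the probe. This is a contradiction.

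Let $D$ be the set of values that are $\preceq$ some probe, and $D'$ the set of those that are $\succeq$ some probe. Then $|D|=r_0+G$ with $r_0\le r$. Form two reassignments, both respecting $\prec$.

- In the first, move $D$ below all other values. Every probe then has rank at most $r_0+G$.
- In the second, move $D'$ above all other values. The $r_0$ non-probes in $D$ and the hidden values form disjoint sets outside $D'$. Every probe then has rank greater than $r_0+G$.

Continue both streams with $i-r_0-G$ values below all others, and then $r_0$ values above all others. Give these $i-G$ elements and the $G$ probes the $i$ smallest second components. Fill up to length $n$ with elements that are largest in both components.

The two streams have $i\hat\lambda_L(i/n)=i-r_0$ and $i\hat\lambda_L(i/n)=i-r_0-G$ respectively. The summary gives the same answer on both, so $G\le2\epsilon i$. ∎

### 5.2 A single block

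The following recursion is due to Cormode and Veselý [4]. Lemma 4 is a form of their space–gap inequality, proved here by averaging.

Let $m$ be a power of two. A *block* of size $m$ is played in a cell $I$ as follows. If $m=1$, send one value in $I$. Otherwise, play a block of size $m/2$ in $I$, the *first half*. Then choose a cell inside $I$ at which as many values of the first half as possible are hidden. Play a block of size $m/2$ there, the *second half*. Other elements may be interleaved, provided their values lie outside $I$.

For a block $\nu$ of this recursion, played in $I_\nu$, let $H(\nu)$ be the largest number of its values hidden at one point of $I_\nu$ when $\nu$ is completed. If $\nu$ has halves $\nu'$ and $\nu''$, the choice of cell gives
$$
H(\nu)\ge H(\nu')+H(\nu''). \tag{7}
$$

**Lemma 4.** *Let $m\ge2$ and $0<\gamma\le1/16$. Suppose a block of size $m$ has $H\le\gamma m$, and at most $s$ of its values are stored whenever its next value is about to be sent. Then $s\ge\frac1{32\gamma}\log(1+\gamma m)$.*

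*Proof.* If $\gamma m<1$, then $H=0$. A discarded value is hidden at points next to it, so nothing was discarded. Hence $s\ge m-1$, which suffices. Now assume $\gamma m\ge1$.

Consider a moment when a value of the second half of a sub-block $\nu$ is about to be sent. Let $\sigma$ values of its first half be stored. Removing these values and $I_{\nu''}$ from $I_\nu$ leaves at most $\sigma+2$ intervals, none containing a stored value. The discarded values in one such interval are all hidden at its unobserved points, so there are at most $H(\nu)$ of them. Thus $|\nu|/2\le\sigma+(\sigma+2)H(\nu)$, and
$$
\sigma\ge\frac{|\nu|}{2(H(\nu)+1)}-2 .
$$

Fix $l$ with $1/\gamma\le2^l\le m$. By (7), the mean of $H(\nu)+1$ over the sub-blocks of size $2^l$ is at most $\gamma2^l+1\le2\gamma2^l$. By convexity, the mean of the lower bound for $\sigma$ is at least $1/(4\gamma)-2\ge1/(8\gamma)$. Half of the $m$ sending moments fall in second halves of these sub-blocks.

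At any moment, the sub-blocks whose second halves are in progress have disjoint first halves. Averaging over the $m$ moments, each $l$ therefore contributes at least $1/(16\gamma)$ to $s$. There are $\lfloor\log(\gamma m)\rfloor+1\ge\frac12\log(1+\gamma m)$ such values of $l$. ∎

### 5.3 Many blocks at once

The factor $\log(n/i)$ comes from playing many blocks side by side, so that they compete for memory. Most blocks are abandoned. They lengthen the stream, but add nothing to the rank of the final cell.

*Proof of Theorem 3.* If $i<6$, then $K\le10$ and it suffices to show $S\ge1$. A summary that stores nothing cannot distinguish a comonotone stream from a countermonotone one, and their coefficients are 1 and 0.

Let $i\ge6$, and put
$$
\gamma=12\epsilon,\qquad j=\min\big(\lceil\tau/2\rceil,\lfloor i/6\rfloor\big).
$$
Let $m\ge2$ be the largest power of two not exceeding $i/(3j)$. Then $i/6<jm\le i/3$.

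Start $j$ blocks of size $m$ in disjoint cells $I_1<\dots<I_j$, with counters $e_1=\dots=e_j=0$. At each step, send the next value of a running block that has at most $S/j$ stored values. Such a block always exists. When block $p$ is completed, do the following.

1. Choose a cell $I\subseteq I_p$ at which as many of its values as possible are hidden.
2. If $e_p+1=j$, stop.
3. Otherwise abandon blocks $p+1,\ldots,j$, and start new blocks $p,\ldots,j$ in new disjoint cells $I_p<\dots<I_j$ inside $I$. Set each of $e_p,\ldots,e_j$ to the old value of $e_p+1$.

The vector $(e_1,\ldots,e_j)$ has non-decreasing entries in $\{0,\ldots,j-1\}$, and increases lexicographically at each restart. There are $\binom{2j-1}{j}\le4^{j-1}\le n/i$ such vectors. At most $jm\le i/3$ values are sent while any one of them is in force. So the process stops after at most $n/3\le n-i$ elements.

Suppose that every completed block has $H>\gamma m$. Then, at all times and for each $p$, there is a family $\mathcal F_p$ of $e_p$ completed blocks with two properties.

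- Each block in $\mathcal F_p$ has more than $\gamma m$ values hidden at every unobserved point of $I_p$.
- Every value to the left of $I_p$ belongs to a block in $\mathcal F_p$ or to one of the running blocks $1,\ldots,p-1$.

Indeed, when block $p$ is completed, add it to $\mathcal F_p$ and use the enlarged family for all indices $p,\ldots,j$. The first property persists because the new cells lie in $I$. The second persists because abandoned blocks lie to the right of all present and future cells.

When the process stops, the chosen cell therefore has at least $G=\lfloor j\gamma m\rfloor+1$ hidden values, and $r\le2jm$ values to its left. Now $r+G\le3jm\le i$ and $G>j\gamma m>2\epsilon i$. This contradicts Lemma 3.

Some completed block must therefore have $H\le\gamma m$. Lemma 4, with $s=S/j$, gives
$$
S\ge\frac{j}{384\,\epsilon}\log\left(1+\frac{2\epsilon i}{j}\right)\ge\frac{f(j,i)}{384}.
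$$
If $j=\lceil\tau/2\rceil$, then $f(j,i)\ge K/2$ by (2). Otherwise $j\ge i/12$, and (2) gives $f(j,i)\ge i\ge K/2$. ∎

## 6 Summary and conclusion

The optimal size of a deterministic comparison-based summary for an empirical tail dependence coefficient is of order $K$, as defined in (1). For the whole tail dependence function it is of order $\epsilon^{-1}\log^2(\epsilon n)$. The same sizes suffice for the corresponding copula approximations in every fixed dimension. The error can be made independent of the stream length, as in [8], but a size independent of the stream length must be of order at least $i$.

Three limitations remain. When auxiliary memory is counted too, the bounds agree in the range given after Theorem 2, and elsewhere may differ by a factor $O_d(\log^{d+1/2}(2K))$. The lower bound does not cover randomised summaries or those that do arithmetic on the values. Running time has not been optimised, since the colourings are found by exhaustive search.

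## Appendix A: Proof of the bound for marginal summaries

This appendix proves Lemma 1. The amortisation uses the familiar fact that an element moved from a lighter group to a heavier one at least doubles the size of its group. A related amortised analysis of a quantile summary is given in [9].

**Size.** At most $\mu J$ gaps are active. After truncation, the tuples other than the last have total weight below $R$, and merges do not increase this total. Every inactive gap has a left endpoint of weight at least $2^h$, so there are at most $R/2^h$ inactive gaps. Hence $L\le\mu J+R/2^h+1$.

**Truncations.** After the first truncation, the total weight of the list is always at least $R$. Any later value above the last tuple is truncated at once, so $v_L$ never increases again. Every truncated tuple therefore lay above the present $v_L$. Thus no truncation has taken an element from a position at most $q$, when $q$ is admissible.

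**Crossings.** The only other moves are absorptions (from the value to $v_p$) and merges. A move *crosses* $q$ if exactly one of its origin and destination is at most $q$. Let $X(q)$ be the number of crossings, counting each element moved. It suffices to show
$$
X(q)\le\tfrac\eta2(r(q)+\alpha).
$$
If $h=0$, no gap is ever active and there are no such moves. Assume $h\ge1$, so that the epoch has at most $N$ elements.

A crossing of $q$ takes place within the gap containing $q$. The account of that gap is reduced or forfeited by at least the number of elements moved. Accounts start at zero, so $X(q)$ is at most the total amount ever paid to gaps containing $q$.

A gap is paid only when $c_p<w_p$, and then receives at most 1. Its threshold never decreases. So at all times
$$
c_p\le w_p+1\le2w_p. \tag{8}
$$

Let $M(q)$ count the elements whose value, or any position so far, is at most $q$. Then $M(q)\le r(q)+X(q)$. Let $P(q)$ be the total amount paid to gaps whose right endpoint is at most $q$. This amount falls into three parts.

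1. The part spent on absorptions, or forfeited when an insertion split a gap. This is at most 1 for each value at most $q$, so at most $M(q)$ in total.
2. The part forfeited when an endpoint was deleted. That endpoint lay at or below $q$. By (8), deleting a tuple of weight $g$ forfeits at most $4g$. In a merge, the deleted tuple has weight below $2^h$, and its elements end in a tuple at least twice as heavy. So each element belongs to a deleted tuple in at most $h$ merges and one truncation. This part is at most $4(h+1)M(q)$.
3. The part still in the accounts, which is at most $2M(q)$ by (8).

Hence
$$
P(q)\le(4h+7)M(q)\le11hM(q). \tag{9}
$$
The derivation of (9) holds for every real $q$. Taking $q$ above all values shows that at most $11hN$ has been paid altogether. Each payment step pays at least $\mu$, so there have been at most $11hN/\mu$ such steps.

Consider a payment step in which the gap containing $q$ is paid. If it is in group 1, it receives $2^{1-J}$. If it is in group $j\ge2$, then the $\mu$ gaps of group $j-1$ have right endpoints at most $q$, and each receives half as much as it does. Summing over all steps and using (9),
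$$
X(q)\le\frac2\mu P(q)+2^{1-J}\,\frac{11hN}\mu\le\frac{22h}\mu\big(r(q)+X(q)+\alpha\big)\le\frac\eta4\big(r(q)+X(q)+\alpha\big).
$$
Rearranging gives $X(q)\le\frac\eta2(r(q)+\alpha)$. ∎

## References

1. P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei and K. Yi, *Mergeable summaries*, ACM Trans. Database Syst. 38 (2013).
2. G. Cormode, Z. Karnin, E. Liberty, J. Thaler and P. Veselý, *Relative error streaming quantiles*, J. ACM 70 (2023).
3. G. Cormode, F. Korn, S. Muthukrishnan and D. Srivastava, *Effective computation of biased quantiles over data streams*, ICDE (2005).
4. G. Cormode and P. Veselý, *A tight lower bound for comparison-based quantile summaries*, PODS (2020), arXiv:1905.03838.
5. T. Domes and P. Veselý, *Almost optimal relative error streaming quantiles with full mergeability*, arXiv:2610.18347 (2026).
6. M. Greenwald and S. Khanna, *Space-efficient online computation of quantile summaries*, SIGMOD (2001).
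7. A. Gregory, *A streaming algorithm for bivariate empirical copulas*, arXiv:1805.05168 (2018).
8. A. Gregory and K. Jana, *Space-efficient estimation of empirical tail dependence coefficients for bivariate data streams*, arXiv:1902.03586 (2019).
9. E. Gribelyuk, P. Sawettamalya, H. Wu and H. Yu, *Simple & optimal quantile sketch: combining Greenwald–Khanna with Khanna–Greenwald*, PODS (2024).
10. E. Gribelyuk, P. Sawettamalya, H. Wu and H. Yu, *Near-optimal relative error streaming quantile estimation via elastic compactors*, SODA (2025).
11. J. Misra and D. Gries, *Finding repeated elements*, Sci. Comput. Program. 2 (1982).
12. A. Nikolov, *Tighter bounds for the discrepancy of boxes and polytopes*, Mathematika 63 (2017), arXiv:1701.05532.
13. S. Suri, C. D. Tóth and Y. Zhou, *Range counting over multidimensional data streams*, Discrete Comput. Geom. 36 (2006).
14. Q. Zhang and W. Wang, *An efficient algorithm for approximate biased quantile computation in data streams*, CIKM (2007).
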